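# Low-Rank Updates for Matrix Functions with Low-Rank Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the search for stationary points of a smooth, possibly non-convex function of an $m\times n$ matrix whose gradients lie within relative distance $\delta<1$ of rank $r$. Existing methods use this property to save directional derivative queries. They add up many low-rank steps, however, so the update they must store can have full rank. We ask how much rank is really needed.

Let $T\ge2$ bound $L\Delta_f/\varepsilon$, where $L$ is the smoothness constant, $\Delta_f$ the initial gap, and $\varepsilon$ the target squared gradient norm. We show that rank of order
$$R^\star=r\Big(1+\frac{\log T}{\log(1/\delta)}\Big)$$
suffices, even if the gradient is assumed approximately low-rank only at updates of that rank. First, we give a gradient-free method that never exceeds rank $O(R^\star)$ and reaches the target in expectation with $O(r(m+n)T/(1-\delta^2)^2)$ queries. Second, for LoRA of rank $O(R^\star)$ with geometrically graded weight decay, every local minimizer that is no worse than the starting point is $\varepsilon$-stationary for the unrestricted problem.

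Third, under this assumption the rank is optimal up to a universal constant, for $r\ge3$ and large enough matrices. We construct a function whose gradient is approximately low-rank, yet larger than the target, at every update of rank at most $cR^\star$.

## 1 Introduction

This paper concerns the problem
$$\min_{X\in\mathbb R^{m\times n}}f(X),\tag{1}$$
where $f$ has a Lipschitz gradient and a starting point $X_0$ is given. The goal is an $\varepsilon$-stationary point, meaning $\|\nabla f(X)\|^2\le\varepsilon$. In gradient-free optimization (GFO), each query returns one directional derivative $D_Zf(X)=\langle Z,\nabla f(X)\rangle$. The motivating application is fine-tuning a large model when memory is scarce.

Allen et al. (2026) report that gradients in this application are often close to rank $r$. They recover each gradient by iterative hard thresholding (IHT), which lowers the cost of a gradient step from $mn$ queries to $O(r(m+n))$, provided the relative error satisfies $\delta^2\lesssim r/m$. Memory remains an obstacle. They point to the cost of storing the sampling directions, but the iterate is a problem too. After $K$ steps of rank $r$, the update $X-X_0$ can have rank $\min(m,rK)$.

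The usual remedy is LoRA (Hu et al., 2022), which freezes $X_0$ and trains an *adapter* $X-X_0$ of small rank. Gradient projection methods such as GaLore (Zhao et al., 2024) are motivated by the concern that this is too restrictive: gradients may have low rank while a good update does not. We therefore ask:

> If the gradient is approximately low-rank wherever an adapter of rank $R$ can go, how large must $R$ be for the adapter to reach a stationary point of (1)?

We answer this up to a universal constant, for $r\ge3$ and large matrices. The answer is $R^\star$. It does not depend on $m$ or $n$, and it is logarithmic in $T$, whereas adding up steps gives a bound linear in $T$.

Theorem 1 attains this rank with a GFO method that stores $O(R^\star(m+n))$ numbers in total. The method keeps the $O(r(m+n)T)$ query count of IHT and extends it to every fixed $\delta<1$. Theorem 2 attains the same rank at the local minimizers of LoRA, once the weight decay is made to grow from column to column. Theorem 3 is the matching lower bound. It applies to every method with low-rank output, whatever its oracle or budget, because below the threshold a stationary point need not exist.

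### 1.1 Notation and Conventions

We take $r\le m\le n$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\star$ for the Frobenius, spectral and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. $\operatorname{Proj}_r(A)$ is a best approximation of $A$ of rank at most $r$. The distance $\operatorname{tail}(A)=\|A-\operatorname{Proj}_r(A)\|$ is 1-Lipschitz in $A$. The symbols $c$, $C$, $O(\cdot)$ and $\asymp$ involve universal constants only.

**Assumption 1.** $f\ge f_{\rm low}$ for some $f_{\rm low}\in\mathbb R$.

**Assumption 2.** $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$ for all $X,Y$.

Put $\Delta_f=f(X_0)-f_{\rm low}$ and fix $T\ge\max(2,L\Delta_f/\varepsilon)$. The descent lemma gives
$$f(X)\le f(X_0)\quad\Longrightarrow\quad\|\nabla f(X)\|^2\le2L\Delta_f\le2\varepsilon T.\tag{2}$$

We use one standard fact about the nuclear norm (Watson, 1992): every subgradient $\Xi\in\partial\|Y\|_\star$ has $\|\Xi\|_2\le1$, and at least $\operatorname{rank}(Y)$ of its singular values equal $1$.

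## 2 Related Work

**Gradient-free methods.** The random gradient method (Nesterov and Spokoiny, 2017) uses $O(mnT)$ queries. MeZO (Malladi et al., 2023) runs it in place by regenerating directions from seeds. LOZO (Chen et al., 2025) and the methods of Allen et al. (2026) take low-rank steps. None of these keeps the accumulated update at low rank.

In dimension $N\gtrsim T\log T$, lower bounds of order $NT$ are known for randomized methods using function values (Xia and Yuan, 2026) and for deterministic methods using directional derivatives (Peng et al., 2026). A function of the first $r$ rows of $X$ has gradients of rank at most $r$, so $r(m+n)T$ is the natural benchmark for queries.

**Theory of LoRA.** Jang et al. (2024) exclude spurious local minimizers for linearized networks when the rank is of the order of the square root of the sample size. Kim et al. (2025) assume restricted strong convexity and smoothness, and show that LoRA with weight decay reaches either a low-rank global minimizer or a solution of high rank and large magnitude. Malinovsky et al. (2024) prove convergence by repeatedly merging adapters into the weights, which lets the rank grow. Galanti et al. (2022) relate low-rank minibatch gradients and weight decay to approximately low-rank weights. We know of no earlier guarantee of stationarity for (1) at rank logarithmic in $T$ that rests only on smoothness and low-rank gradients.

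**Tools.** Our gradient estimator is the randomized range finder of Halko et al. (2011). Freeing rank by shrinking singular values is the idea behind Frequent Directions (Liberty, 2013). Using a zero column of a factorization as a certificate is standard (Burer and Monteiro, 2003; Bach et al., 2008). Weights that grow with the index appear in adaptive nuclear norm penalties (Chen et al., 2013) and in linear autoencoders (Bao et al., 2020). The oscillating variables in our lower bound were suggested by the corrugations used in the $h$-principle (Eliashberg and Mishachev, 2002), though we use no result from that theory.

## 3 Low-rank gradients

Fix $\delta\in(0,1)$. As in Allen et al. (2026), a matrix $A$ is *$(\delta,r)$-approximately-low-rank* if $\operatorname{tail}(A)\le\delta\|A\|$. Write
$$\gamma=1-\delta^2,\qquad\rho=r/\gamma .$$
Such a matrix satisfies
$$\|A\|^2\le\|\operatorname{Proj}_r(A)\|^2/\gamma\le\rho\|A\|_2^2.\tag{3}$$

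Allen et al. require this property of $\nabla f(X)$ at every $X$. We call that the *global assumption*. We need the property only at points that a descent method with an adapter of rank $R$ could visit.

**Assumption 3 (at rank $R$).** $\nabla f(X)$ is $(\delta,r)$-approximately-low-rank whenever $\operatorname{rank}(X-X_0)\le R$, $f(X)\le f(X_0)$ and $\|\nabla f(X)\|^2>\varepsilon/2$.

The global assumption implies Assumption 3 at every rank. The threshold has two equivalent forms:
$$R^\star:=r\Big(1+\frac{\log T}{\log(1/\delta)}\Big)\asymp\rho\Big(1+\frac{\log T}{\log(2/\delta)}\Big).\tag{4}$$
For $\delta\le1/2$ this holds because $\rho\asymp r$. For $\delta>1/2$ we have $\gamma/2\le\log(1/\delta)\le\gamma$, and both sides are of order $\rho\log T$.

## 4 Gradient Recovery

We estimate $G=\nabla f(X)$ in two rounds, choosing the second round of directions adaptively. Let $\ell=r+1+\lceil2\rho\rceil$ and draw $\Omega\in\mathbb R^{n\times\ell}$ with independent standard Gaussian entries. Query the entries of $G\Omega$, and let the columns of $Q$ be an orthonormal basis of its range. Then query the entries of $Q^\top G$ and set
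$$\mathtt{Sketch}(X)=Q\operatorname{Proj}_r(Q^\top G).$$
This takes at most $\ell(m+n)$ queries. Every direction has rank one, so $O(\ell(m+n))$ stored numbers suffice.

**Lemma 1.** The estimate $\hat G=\mathtt{Sketch}(X)$ has rank at most $r$ and satisfies $\langle G,\hat G\rangle=\|\hat G\|^2$. If $G$ is $(\delta,r)$-approximately-low-rank, then $\mathbb E\|\hat G\|^2\ge\frac\gamma2\|G\|^2$.

This is a standard bound, and Appendix A recalls its proof.

## 5 Proposed Algorithms

We give two ways to stay at rank $O(R^\star)$. Both charge a price for nuclear norm, and both offer a geometric range of prices. A low price is needed to make progress when the gradient is small. A high price is needed to keep some rank in reserve for when the gradient is large. Table 1 compares the first method with earlier guarantees.

| Method | Condition on $\delta$ | Queries | Bound on $\operatorname{rank}(X-X_0)$ |
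|---|---|---|---|
| Random gradient method | none | $O(mnT)$ | $m$ |
| IHT (Allen et al., 2026) | $\delta^2\le cr/m$ | $O(r(m+n)T)$ | $\min(m,O(rT))$ |
| Algorithm 1 | $\delta<1$ | $O(r(m+n)T/\gamma^2)$ | $O(R^\star)$ |

*Table 1: Cost of an $\varepsilon$-stationary point. The IHT guarantee holds with high probability, and the other two hold in expectation.*

### 5.1 The gradient-free case

Algorithm 1 keeps a stack of adapters $Y_0,Y_1,\dots$ in factored form. The current point is always $X=X_0+\sum_jY_j$. Set
$$p=\lceil2048\rho\rceil,\qquad\lambda_j^2=\frac{\varepsilon}{128\rho}\Big(\frac2{\delta^2}\Big)^j,\qquad K=\Big\lceil\frac{32T}\gamma\Big\rceil .$$
An adapter is *full* if its rank is at least $p$. A gradient step goes into the first adapter that is not full, but only after the adapter below it has resisted an attempt to shrink it. $\operatorname{SVT}_\tau$ replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$.

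**Algorithm 1.**

1. Set every $Y_j=0$, and draw $\hat k$ uniformly from $\{1,\dots,K\}$.
2. For $k=1,\dots,K$:
   - (a) Let $j$ be the least index for which $Y_j$ is not full. If $j=0$, go to (d).
   - (b) Take the compact SVD $Y_{j-1}=U\Sigma V^\top$. Query $W=U^\top\nabla f(X)V$, and put $\Sigma^+=\operatorname{SVT}_{\lambda_{j-1}/L}(\Sigma-W/L)$.
   - (c) If $\operatorname{rank}(\Sigma^+)<p$ or $L\|\Sigma^+-\Sigma\|>\lambda_{j-1}\sqrt p/4$, set $Y_{j-1}\leftarrow U\Sigma^+V^\top$ and go to (a).
   - (d) Call the current point $X_k$. If $k=\hat k$, return it.
   - (e) Put $G_k=\mathtt{Sketch}(X_k)$. If $\|G_k\|\ge4\sqrt r\,\lambda_j$, set $Y_j\leftarrow Y_j-G_k/L$.

**Theorem 1.** Let $J=\lfloor\log(4T)/\log(2/\delta^2)\rfloor$ and $R=(p+r)(J+1)=O(R^\star)$. Suppose Assumptions 1 and 2 hold, and Assumption 3 holds at rank $R$. Then the output of Algorithm 1 satisfies
$$\mathbb E\|\nabla f(X_{\hat k})\|^2\le\varepsilon .$$
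On every run, all points visited satisfy $\operatorname{rank}(X-X_0)\le R$ and $f(X)\le f(X_0)$. The algorithm stores $O(R(m+n))$ numbers besides the read-only matrix $X_0$, and it makes $O(r(m+n)T/\gamma^2)$ queries.

The proof is in Appendix A.

### 5.2 LoRA with graded weight decay

Let $U\in\mathbb R^{m\times R}$ and $V\in\mathbb R^{n\times R}$ have columns $u_i$ and $v_i$, and consider
$$F(U,V)=f(X_0+UV^\top)+\frac12\sum_{i=1}^Rw_i\big(\|u_i\|^2+\|v_i\|^2\big).\tag{5}$$
Ordinary weight decay takes all $w_i$ equal. We take
$$w_i^2=\frac{\varepsilon\sqrt\delta}{2\rho}\,\delta^{-(i-1)/(2r)}.\tag{6}$$

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and Assumption 3 holds at a rank
$$R\ge4r+\frac{2r\log(1+T)}{\log(1/\delta)}.$$
Let $(U,V)$ be a local minimizer of (5) with the weights (6), and put $X=X_0+UV^\top$. If $f(X)\le f(X_0)$, then $\|\nabla f(X)\|^2\le\varepsilon$.

The proof is in Appendix B. Such a minimizer always exists, since $F$ is coercive and $F(0,0)=f(X_0)$. The constants are small. For $(\delta,r)=(0.05,4)$ and $T=10^6$, rank $53$ is enough whatever the size of the matrix.

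**Remark 1.** If $f$ is twice continuously differentiable, the proof applies to every second-order stationary point of $F$ with $f(X)\le f(X_0)$. If $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\mu(f-\inf f)$, the conclusion gives $f(X)\le\inf f+\varepsilon/(2\mu)$.

## 6 Lower bounds

**Theorem 3.** There are universal constants $c,C>0$ with the following property. Let $r\ge3$, $\delta\in(0,1)$, $T\ge2$, $\varepsilon>0$ and $n\ge m\ge CR^\star$. Then there is a function $f$ satisfying Assumptions 1 and 2, with $L\Delta_f\le\varepsilon T$, such that at every $X$ with $\operatorname{rank}(X-X_0)\le cR^\star$,
$$\nabla f(X)\text{ is }(\delta,r)\text{-approximately-low-rank}\qquad\text{and}\qquad\|\nabla f(X)\|^2>\varepsilon .$$

Hence, for $r\ge3$ and large matrices, the least $R$ for which Assumption 3 at rank $R$ guarantees an $\varepsilon$-stationary update of rank at most $R$ is of order $R^\star$.

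The function is built in Appendix C from nested levels. Each level is periodic in one entry of $X$, which we call its clock. All clocks lie in one column, so together they contribute rank one to the gradient. When the derivative in a clock is small, one of two things happens. Either that level has a large gradient of low rank, or it hands over to the next level, which has a smaller amplitude and a larger slope. Each handover uses up a number of singular directions of $X$ proportional to $\rho$. A matrix of low rank therefore cannot pass through all the levels.

The next result shows that the grading in Theorem 2 matters, even under the global assumption.

**Proposition 4.** Let $0\le w_1\le\dots\le w_R$, $m\ge R+r$ and $\vartheta=\rho\delta^2/4$. Suppose that either

- $T\ge20\gamma^{-1}\sqrt R\,(1+1/\vartheta)^R$, or
- the weights are all equal and $T\ge20\gamma^{-1}\sqrt R\,(1+R/\vartheta)$.

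Then there is an $f$ satisfying Assumptions 1 and 2 and the global assumption, with $L\Delta_f\le\varepsilon T$, for which (5) has a local minimizer with $F(U,V)\le f(X_0)$ and $\|\nabla f(X_0+UV^\top)\|^2>\varepsilon$.

So for fixed $r$ and $\delta$ and large matrices, the conclusion of Theorem 2 requires rank at least of order $\log T$ with any weights. With ordinary weight decay it requires rank at least of order $T^{2/3}$.

## 7 Discussion and Limitations

The function in Theorem 3 is only guaranteed to have low-rank gradients at low-rank updates. This restriction cannot be removed. Under the global assumption, let $Y$ minimize $f(X_0+Y)+\lambda\|Y\|_\star$. The gradient there is $-\lambda\Xi$ with $\Xi\in\partial\|Y\|_\star$, so (3) gives
$$\lambda^2\operatorname{rank}(Y)\le\|\nabla f(X_0+Y)\|^2\le\rho\lambda^2 .$$
Thus $\varepsilon$-stationary updates of rank at most $\rho$ exist. This argument requires a global minimization. We do not know whether, under the global assumption, a query-efficient method can avoid the logarithm. Proposition 4 rules this out only for guarantees on the local minimizers of (5).

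Algorithm 1 needs exact directional derivatives and knowledge of $L$, $T$, $r$ and $\delta$. Its constants are large, and we do not claim that the factor $\gamma^{-2}$ in its query count is optimal. We have not treated stochastic objectives or run experiments. The weights (6) would be easy to test, since they change only the regularizer of LoRA.

## 8 Conclusion

For smooth functions that are bounded below, approximately low-rank gradients yield approximately stationary updates of rank $O(r+r\log T/\log(1/\delta))$. For fixed $\delta$, these can be found from $O(r(m+n)T)$ directional derivatives in the memory of an adapter. When the gradient condition is imposed only at updates of the allowed rank, this rank is optimal for $r\ge3$ and large matrices.

## Appendix A. Convergence in the gradient-free case

### A.1 Intermediate lemmas

*Proof of Lemma 1.* The first two claims follow from the definition. The matrix $\hat G$ is a best approximation of $G$ among matrices of rank at most $r$ with range inside that of $Q$, and $\|G-\hat G\|^2=\|G\|^2-\|\hat G\|^2$.

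Let $G_c=G-\operatorname{Proj}_r(G)$, let $V_1$ hold the top $r$ right singular vectors of $G$, and put $\Omega_1=V_1^\top\Omega$. One competitor to $\hat G$ is
$$G\Omega\Omega_1^\dagger V_1^\top=\operatorname{Proj}_r(G)+G_c\Omega\Omega_1^\dagger V_1^\top .$$
Since $G_cV_1=0$, its squared distance from $G$ is $\|G_c\|^2+\|G_c\Omega\Omega_1^\dagger\|^2$, and $G_c\Omega$ is independent of $\Omega_1$. The mean of an inverse Wishart matrix gives $\mathbb E\|\Omega_1^\dagger\|^2=r/(\ell-r-1)\le\gamma/2$. Hence
$$\mathbb E\|G-\hat G\|^2\le(1+\gamma/2)\|G_c\|^2\le(\delta^2+\gamma/2)\|G\|^2=(1-\gamma/2)\|G\|^2.\qquad\square$$

Define the potential
$$\Phi=f(X)+\sum_j\lambda_j\|Y_j\|_\star .$$
It starts at $f(X_0)$ and always satisfies $\Phi\ge f(X)\ge f_{\rm low}$.

**Lemma 2.** An update in step (c) lowers $\Phi$ by at least $\frac L2\|\Sigma^+-\Sigma\|^2$. An update in step (e) lowers $\Phi$ by at least $\|G_k\|^2/(4L)$.

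*Proof.* The matrix $\Sigma^+$ minimizes the $L$-strongly convex function
$$Z\mapsto\langle W,Z-\Sigma\rangle+\frac L2\|Z-\Sigma\|^2+\lambda_{j-1}\big(\|Z\|_\star-\|\Sigma\|_\star\big).\tag{7}$$
This function vanishes at $\Sigma$, so its minimum is at most $-\frac L2\|\Sigma^+-\Sigma\|^2$. By the descent lemma, it bounds the change in $\Phi$ when $Y_{j-1}$ is replaced by $UZV^\top$.

In step (e), Lemma 1 and the descent lemma bound the change in $\Phi$ by
$$-\frac{\|G_k\|^2}{2L}+\frac{\lambda_j\sqrt r\,\|G_k\|}{L}\le-\frac{\|G_k\|^2}{4L}.\qquad\square$$

The next lemma says that a full adapter can resist shrinking only when the gradient has a heavy tail.

**Lemma 3.** If step (d) is reached with $j\ge1$, then $\operatorname{tail}(\nabla f(X_k))^2\ge128\rho\,\lambda_{j-1}^2$.

*Proof.* Both tests in step (c) have just failed. Optimality in (7) gives
$$W+L(\Sigma^+-\Sigma)=-\lambda_{j-1}\Xi,\qquad\Xi\in\partial\|\Sigma^+\|_\star .$$
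Since $\operatorname{rank}(\Sigma^+)\ge p$, we have $\operatorname{tail}(\Xi)\ge\sqrt{p-r}\ge\sqrt p/2$. Since $L\|\Sigma^+-\Sigma\|\le\lambda_{j-1}\sqrt p/4$, it follows that $\operatorname{tail}(W)\ge\lambda_{j-1}\sqrt p/4$. Finally, $\sigma_i(W)\le\sigma_i(\nabla f(X_k))$ for every $i$, and $p/16\ge128\rho$. $\square$

### A.2 Proof of Theorem 1

The index $\hat k$ is independent of the sketches, so we may analyze a run of all $K$ iterations. By Lemma 2, $\Phi$ never increases, so $f(X)\le f(X_0)$ throughout.

*Rank.* An adapter gains rank only in step (e). It gains at most $r$, and only when it is not full. So every adapter has rank less than $p+r$.

We show by induction that only $Y_0,\dots,Y_J$ are ever nonzero. Suppose this holds on reaching step (d), so that $\operatorname{rank}(X_k-X_0)\le R$. If $j\ge1$, Lemma 3 gives $\|\nabla f(X_k)\|^2\ge128\rho\lambda_0^2=\varepsilon$, so Assumption 3 applies. Using Lemma 3 again,
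$$\|\nabla f(X_k)\|^2\ge\frac{128\rho\lambda_{j-1}^2}{\delta^2}=64\rho\lambda_j^2=\frac\varepsilon2\Big(\frac2{\delta^2}\Big)^j.\tag{8}$$
With (2), this forces $j\le J$ and completes the induction. The rank and memory bounds follow, and $R=O(R^\star)$ by (4).

*Stationarity.* Write $\Gamma_k=\|\nabla f(X_k)\|^2$, and suppose $\Gamma_k>\varepsilon/2$. Then $\Gamma_k\ge64\rho\lambda_j^2$. For $j\ge1$ this is (8), and for $j=0$ it holds because $64\rho\lambda_0^2=\varepsilon/2$.

Whether or not it makes an update, step (e) lowers $\Phi$ by at least $(\|G_k\|^2-16r\lambda_j^2)/(4L)$. By Lemma 1, the conditional expectation of this quantity is at least
$$\frac1{4L}\Big(\frac{\gamma\Gamma_k}2-\frac{\gamma\Gamma_k}4\Big)=\frac{\gamma\Gamma_k}{16L}.$$
For every value of $\Gamma_k$, the expected decrease is therefore at least $\gamma(\Gamma_k-\varepsilon/2)/(16L)$. The total decrease is at most $\Delta_f$, so
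$$\mathbb E\,\Gamma_{\hat k}=\frac1K\sum_{k=1}^K\mathbb E\,\Gamma_k\le\frac\varepsilon2+\frac{16L\Delta_f}{\gamma K}\le\varepsilon .$$

*Queries.* Each execution of step (b) has one of three outcomes.

- Both tests in (c) fail. This happens at most $K$ times.
- A full adapter stops being full. This happens at most $K$ times, since only step (e) can fill an adapter.
- $\Phi$ drops by at least $p\lambda_0^2/(32L)\ge\varepsilon/(2L)$, by Lemma 2. This happens at most $2T$ times.

Each execution costs $\operatorname{rank}(Y_{j-1})^2\le(p+r)m$ queries. Adding the $K$ sketches gives a total of $O(K\rho(m+n))=O(r(m+n)T/\gamma^2)$. $\square$

## Appendix B. Local minimizers of LoRA

### B.1 Proof of Theorem 2

Put $G=\nabla f(X)$, $h=\log(1/\delta)$ and $\beta=\delta^{1/(2r)}$. Then
$$w_i^2=\frac\varepsilon{2\rho}\,\beta^{\,r+1-i},\qquad\frac1{1-\beta}\ge\frac{2r}h\ge4\delta\rho ,\tag{9}$$
where the last step uses $\gamma=2\delta\sinh h\ge2\delta h$.

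Each column pair gives information about $G$.

- *If $(u_i,v_i)\ne0$, then $w_i$ is a singular value of $G$.* Indeed, the first-order conditions read $Gv_i=-w_iu_i$ and $G^\top u_i=-w_iv_i$.
- *If $(u_i,v_i)=0$, then $\|G\|_2\le w_i$.* Indeed, replacing the pair by $(su,sv)$ with unit vectors $u,v$ changes $F$ by $s^2(w_i+u^\top Gv)$, up to an error of at most $Ls^4/2$.

The weights are distinct. If no pair were zero, then (9) and $\beta^{r+1}\ge\delta$ would give
$$\|G\|^2\ge\sum_{i=1}^Rw_i^2=\frac\varepsilon{2\rho}\,\beta^{r+1}\,\frac{\beta^{-R}-1}{1-\beta}\ge2\varepsilon\delta^2(\beta^{-R}-1).$$
The hypothesis on $R$ says that $\beta^{-R}\ge(1+T)/\delta^2$. The right side then exceeds $2\varepsilon T$, contradicting (2).

So let $i$ be the first index with $(u_i,v_i)=0$, and suppose $\|G\|^2>\varepsilon$. Assumption 3 and (3) give
$$\varepsilon<\|G\|^2\le\rho w_i^2=\frac\varepsilon2\,\beta^{\,r+1-i}.$$
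Hence $\beta^{\,i-1-r}<1/2$, and in particular $i-1>r$. The numbers $w_1<\dots<w_{i-1}$ are singular values of $G$, so $\sigma_l(G)^2\ge w_{i-l}^2=\beta^lw_i^2$ for $l\le i-1$. Therefore
$$\operatorname{tail}(G)^2\ge w_i^2\sum_{l=r+1}^{i-1}\beta^l=w_i^2\,\beta^{r+1}\,\frac{1-\beta^{\,i-1-r}}{1-\beta}\ge2\delta^2\rho w_i^2\ge2\delta^2\|G\|^2 .$$
This contradicts Assumption 3. $\square$

### B.2 Proof of Proposition 4

Take $X_0=0$ and define $s_j^2=2\varepsilon/r+\vartheta^{-1}\sum_{l<j}w_l^2$. Let $i$ be the first index with $w_i>s_i$, or $i=R+1$ if there is none, and put $s=s_i$. Then $w_j\le s$ for $j<i$, and $w_j>s$ for $j\ge i$.

For $j<i$ we have $s_{j+1}^2\le(1+1/\vartheta)s_j^2$, so $rs^2/(2\varepsilon)\le(1+1/\vartheta)^R$. If the weights are equal, then either $i=1$ or $w_1^2\le2\varepsilon/r$, so $rs^2/(2\varepsilon)\le1+R/\vartheta$. Under either hypothesis,
$$10\sqrt R\,\rho s^2\le\varepsilon T.\tag{10}$$

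*The function.* Define $m\times n$ matrices, padded with zeros, by
$$G=-\operatorname{diag}(w_1,\dots,w_{i-1},\underbrace{s,\dots,s}_{r}),\qquad Y^*=\operatorname{diag}(y_1,\dots,y_R),\qquad y_j=\max(s-w_j,0).$$
Then $2\varepsilon\le rs^2\le\|G\|^2\le(r+\vartheta)s^2\le\rho s^2$.

Put $\eta=\frac14\min(1,\delta/\sqrt\gamma)\sqrt r\,s$. Let $H(Z)=\frac12\|Z\|^2$ for $\|Z\|\le\eta$, and $H(Z)=\eta\|Z\|-\eta^2/2$ otherwise. Let $\varphi$ be the $C^1$ function that is the identity on $[-\|G\|^2,\infty)$, quadratic on $[-5\|G\|^2,-\|G\|^2]$, and constant below that interval. Set
$$f(Y)=\varphi\big(\langle G,Y-Y^*\rangle+H(Y-Y^*)\big).$$

The inner function is 1-smooth with gradient norm at most $2\|G\|$. Also $0\le\varphi'\le1$, and $\varphi'$ has Lipschitz constant $1/(4\|G\|^2)$. So we may take $L=2$. Moreover $f\ge-3\|G\|^2$ and $f(0)\le2\|G\|\|Y^*\|\le2\sqrt R\|G\|^2$. Thus $L\Delta_f\le10\sqrt R\|G\|^2\le\varepsilon T$ by (10).

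Every gradient of $f$ is a multiple of some $G+E$ with $\|E\|\le\eta$. Since $\operatorname{tail}(G)\le\sqrt\vartheta\,s$,
$$\operatorname{tail}(G+E)\le\frac34\,\frac\delta{\sqrt\gamma}\,\sqrt r\,s,\qquad\|\operatorname{Proj}_r(G+E)\|\ge\frac34\sqrt r\,s .$$
This gives the global assumption.

*The local minimizer.* We have $Y^*-G=s\Pi$ with $\|\Pi\|_2=1$. Near $Y^*$, therefore, $f(Y)=\frac12\|Y\|^2-s\langle\Pi,Y\rangle+\text{const}$.

Let $Y=UV^\top$. The Eckart–Young–Mirsky theorem for the nuclear norm gives $\sum_{j>l}\|u_j\|\|v_j\|\ge\sum_{j>l}\sigma_j(Y)$ for each $l\ge0$. The weights are nondecreasing, so summation by parts shows that the penalty in (5) is at least $\sum_jw_j\sigma_j(Y)$. Using $\langle\Pi,Y\rangle\le\|Y\|_\star$, we obtain for $Y$ near $Y^*$
$$F(U,V)\ge\text{const}+\sum_{j=1}^R\Big(\tfrac12\sigma_j(Y)^2-(s-w_j)\sigma_j(Y)\Big).$$
The choice $u_j=\sqrt{y_j}\,e_j$, $v_j=\sqrt{y_j}\,e_j$ gives equality and minimizes every summand. It is therefore a local minimizer. There $F=\sum_jw_jy_j=\langle G,-Y^*\rangle\le f(0)$, while $\nabla f(Y^*)=G$ has squared norm at least $2\varepsilon$. $\square$

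## Appendix C. The rank lower bound

Throughout we take $X_0=0$.

### C.1 Intermediate lemmas

Fix integers $b,D\ge1$ with $n\ge m>Db$, and a number $\mu\in(0,1)$. Let $S(X)$ be the symmetric part of the leading $Db\times Db$ block of $X$. Split its indices into $D$ groups of size $b$, and let $\Pi_j$ be the coordinate projector onto group $j$. We identify $Db\times Db$ matrices with their zero-padded $m\times n$ versions.

Define smooth real functions $q_j(X)$ and $t_j(X)$ by
$$1-q_j+\mathrm i\,t_j=\frac1b\operatorname{tr}(\Pi_j\mathcal R_j),\qquad\mathcal R_j=\big(I-\mathrm i\,\mu^{-j}S(X)\big)^{-1}.$$
Roughly, $q_j$ is the fraction of group $j$ occupied by eigenvectors of $S(X)$ whose eigenvalues exceed $\mu^j$ in size.

**Lemma 4.** The following hold at every $X$.

1. $0\le q_j\le1$, $|t_j|\le\sqrt{q_j}$, and $\sum_jq_j\le2\operatorname{rank}(X)/b$.
2. Every real linear combination of $\nabla q_j$ and $\nabla t_j$ has rank at most $2b$. Both gradients have norm at most $\mu^{-j}/\sqrt b$, and both Hessians have operator norm at most $2\mu^{-2j}/b$.
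3. If $q_j\le1/100$, then in the direction $E_j=\mu^j\Pi_j$ we have $D_{E_j}t_j\ge0.7$ and $|D_{E_j}q_j|\le0.3$.

*Proof.* Drop the subscript $j$ and put $A=\mu^{-j}S(X)$. Then $\mathcal R=(I+\mathrm iA)(I+A^2)^{-1}$ is complex symmetric, with $\|\mathcal R\|_2\le1$. Moreover
$$bq=\operatorname{tr}\big(\Pi A^2(I+A^2)^{-1}\big)=\|(\mathcal R-I)\Pi\|^2 .$$
The matrix $A^2(I+A^2)^{-1}$ lies between $0$ and the projector onto the range of $S(X)$. That projector has trace at most $2\operatorname{rank}(X)$, which gives the bounds on $q_j$ and on $\sum_jq_j$.

The matrix $N=\Pi(\mathcal R-I)\Pi$ has $\|N\|^2\le bq$. Hence
$$|\operatorname{tr}N|\le b\sqrt q,\qquad|\operatorname{tr}N^2|\le bq.\tag{11}$$
Since $\operatorname{tr}N=b(-q+\mathrm it)$, this completes part 1.

Differentiating the inverse gives
$$-\nabla q+\mathrm i\,\nabla t=\frac{\mathrm i\,\mu^{-j}}b\,\mathcal R\Pi\mathcal R .$$
The matrix $\mathcal R\Pi\mathcal R$ has rank $b$ and norm at most $\sqrt b$. The real part of any complex multiple of it has rank at most $2b$. The second derivative of $1-q+\mathrm it$ in a direction $E$ is
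$$-\frac{2\mu^{-2j}}b\operatorname{tr}\big(\Pi\mathcal RS(E)\mathcal RS(E)\mathcal R\big),$$
and the trace is at most $\|E\|^2$ in modulus. This proves part 2.

Finally,
$$D_{E_j}(-q+\mathrm it)=\frac{\mathrm i}b\operatorname{tr}\big((\Pi+N)^2\big)=\mathrm i(1+e),$$
where $|e|\le2\sqrt q+q$ by (11). For $q\le1/100$ this is at most $0.3$, which proves part 3. $\square$

We now build one level. Fix a $C^\infty$ function $\omega$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\omega'\le2$. Put $\theta=1/200$ and
$$\nu_\pm=\omega\Big(\frac{q\pm t}\theta-1\Big),\qquad\nu_0=1-\nu_+-\nu_- .$$
For $z\in[0,7]$ define
$$\chi(z)=1-\omega(z-2)+\omega(z-4),$$
$$\phi(z,q,t)=-\frac z7+\nu_-\,\omega(z-1)+\nu_0\,\omega(z-3)+\nu_+\,\omega(z-5)-\frac{(1-\chi(z))\,t}{28}.$$
We have $\phi=-z/7$ on $[0,1]$ and $\phi=1-z/7$ on $[6,7]$, and $\chi=1$ on both intervals. So both functions extend smoothly with period $7$ in $z$. Also $0\le\chi\le1$ and $|\chi'|\le2$.

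**Lemma 5.** Let $0\le q\le1$ and $|t|\le\sqrt q$. For every $z$, at least one of the following holds.

- **(A)** $\partial_z\phi\le-1/14$.
- **(B)** $\chi(z)=1$ and $q\ge\theta^2/4$.
- **(C)** $\chi(z)=0$, $q\le1/100$, and $\dot q\,\partial_q\phi+\dot t\,\partial_t\phi\le-1/40$ for all numbers $\dot t\ge0.7$ and $|\dot q|\le0.3$.

*Proof.* For $z\in[0,7]$,
$$\partial_z\phi\le-\tfrac1{14}+\nu_-\,\omega'(z-1)+\nu_0\,\omega'(z-3)+\nu_+\,\omega'(z-5).$$
If (A) fails, one of the last three terms is positive.

Suppose it is the term with $\nu_-$ or $\nu_+$. Then $z\in(1,2)\cup(5,6)$, so $\chi(z)=1$. Also $2\sqrt q\ge q+|t|>\theta$. This is (B).

Suppose it is the term with $\nu_0$. Then $z\in(3,4)$, so $\chi(z)=0$. Both $\nu_+$ and $\nu_-$ are less than $1$, so $q\pm t<2\theta$ and $q<1/100$. With $\omega_0=\omega(z-3)$,
$$\phi=-\frac z7+\omega_0+(1-\omega_0)\,\nu_--\omega_0\,\nu_+-\frac t{28}.$$
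In the direction $(\dot q,\dot t)$, the sum $q+t$ increases and the difference $q-t$ decreases. So $\nu_+$ does not decrease and $\nu_-$ does not increase. The derivative of $\phi$ is therefore at most $-0.7/28=-1/40$. This is (C). $\square$

**Lemma 6.** There is a universal constant $C_0$ with the following property. Let $\delta_0\in(0,1/2]$, $b,D\ge1$ and $n\ge m>Db$. Then there is a bounded $L$-smooth function $f$ with $2bL\Delta_f\le\delta_0^{-C_0D}$ such that, whenever $\operatorname{rank}(X)<\theta^2Db/8$, the gradient $\nabla f(X)$ is $(\delta_0,2b+1)$-approximately-low-rank and $\|\nabla f(X)\|^2\ge1/b$.

*Proof.* Let $M\ge1$ be a universal bound on $\phi$, $\chi$ and their partial derivatives up to order two, for $0\le q\le1$ and $|t|\le1$. Choose
$$\alpha=\frac1{112M},\qquad\mu=\frac{\alpha\delta_0}{320M},\qquad\eta=\frac{\delta_0(\alpha\mu)^D}{112M}.$$
The clocks are $z_j=X_{jn}/(\eta\sqrt b)$ for $j=1,\dots,D$. They lie in the last column, outside the block that determines $S(X)$. Put $\phi_j=\phi(z_j,q_j,t_j)$ and $\chi_j=\chi(z_j)$, and define
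$$g_{D+1}=0,\qquad g_j=\phi_j+\alpha\chi_jg_{j+1},\qquad f=g_1=\sum_{j=1}^D\alpha^{j-1}\chi_1\cdots\chi_{j-1}\,\phi_j .$$

*Size and smoothness.* We have $|g_j|\le2M$, so we may take $\Delta_f\le4M$. By Lemma 4 and $\eta\le\mu^D$, each $\phi_j$ and $\chi_j$ has gradient norm at most $C/(\eta\sqrt b)$ and Hessian norm at most $C/(\eta^2b)$. Since $0\le\chi_j\le1$, the product rule gives $L\le CD^2/(\eta^2b)$. As $\eta^{-1}\le(C/\delta_0)^{D+1}$ and $\delta_0\le1/2$, we obtain $2bL\Delta_f\le\delta_0^{-C_0D}$.

*The gradient.* Write $\nabla f(X)=P+\sum_{l=1}^DH_l$, where $P$ is supported on the last column and
$$H_l=\alpha^{l-1}\chi_1\cdots\chi_{l-1}\big(\partial_q\phi\,\nabla q_l+\partial_t\phi\,\nabla t_l\big),$$
with the partial derivatives evaluated at $(z_l,q_l,t_l)$. The matrix $P$ has rank at most one and is orthogonal to every $H_l$. By Lemma 4,
$$\operatorname{rank}(H_l)\le2b,\qquad\|H_l\|\le2Mh_l,\qquad\text{where }h_l=\frac{\alpha^{l-1}\mu^{-l}}{\sqrt b}.$$
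The scales $h_l$ grow by the factor $\alpha/\mu\ge2$ from each level to the next.

Let $\operatorname{rank}(X)<\theta^2Db/8$. Then $\sum_lq_l<\theta^2D/4$ by Lemma 4, so (B) cannot hold at every level. Let $j$ be the first level at which it fails. Then $\chi_1=\dots=\chi_{j-1}=1$, and level $j$ satisfies (A) or (C).

*Case (A).* Only $\phi_j$ and $\chi_j$ depend on $z_j$, and $\alpha|\chi'(z_j)g_{j+1}|\le4\alpha M=1/28$. Hence
$$\|P\|\ge\Big|\frac{\partial f}{\partial X_{jn}}\Big|\ge\frac{\alpha^{j-1}}{28\,\eta\sqrt b}\ge\frac{4M\mu^{-D}}{\delta_0\sqrt b}.$$
On the other hand, $\|\sum_lH_l\|\le4Mh_D\le\delta_0\|P\|$. Since $\|\nabla f(X)\|\ge\|P\|\ge1/\sqrt b$, both conclusions hold.

*Case (C).* Here $\chi_j=0$, so $H_l=0$ for $l>j$. Part 3 of Lemma 4 and (C) give $\langle H_j,E_j\rangle\le-\alpha^{j-1}/40$. Since $\|E_j\|=\mu^j\sqrt b$, it follows that $\|H_j\|\ge h_j/40$. The earlier levels satisfy
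$$\Big\|\sum_{l<j}H_l\Big\|\le4M\,\frac\mu\alpha\,h_j=\frac{\delta_0h_j}{80}.$$
Therefore
$$\|\nabla f(X)\|\ge\Big\|\sum_{l\le j}H_l\Big\|\ge\frac{h_j}{80}\ge\frac1{80\mu\sqrt b}\ge\frac1{\sqrt b}.$$
The gradient is within $\delta_0h_j/80\le\delta_0\|\nabla f(X)\|$ of $P+H_j$, which has rank at most $2b+1$. $\square$

### C.2 Proof of Theorem 3

Multiplying $f$ by a constant scales $L\Delta_f$ and $\|\nabla f\|^2$ by the same factor. So it suffices to treat one value of $\varepsilon$ in each case below. Put
$$\delta_0=\min(\delta,\tfrac12),\qquad r'=\max\big(r,\lfloor3\rho/4\rfloor\big),\qquad b=\Big\lfloor\frac{r'-1}2\Big\rfloor,\qquad D=\Big\lfloor\frac{\log T}{C_0\log(1/\delta_0)}\Big\rfloor .$$
Since $r\ge3$, we have $b\ge1$ and $b\asymp\rho$. By (4), $R^\star\asymp b(D+1)$. For a large enough $C$, the hypothesis $m\ge CR^\star$ thus gives $m>\max(Db,\rho)$.

Every $(\delta_0,2b+1)$-approximately-low-rank matrix $A$ is $(\delta,r)$-approximately-low-rank. This is immediate if $r'=r$. Otherwise $r<r'\le3\rho/4$, and
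$$\|\operatorname{Proj}_r(A)\|^2\ge\frac r{r'}\cdot\frac34\|A\|^2\ge\gamma\|A\|^2 .$$

If $D\ge1$, take $f$ from Lemma 6 and $\varepsilon=1/(2b)$. Then $L\Delta_f\le\varepsilon T$, and both conclusions hold at all ranks below $\theta^2Db/8\asymp R^\star$.

If $D=0$, then $R^\star\asymp\rho$. Put $k=\lfloor\rho\rfloor$, let $X_{[k]}$ denote the first $k$ rows of $X$, and take
$$f(X)=\tfrac12\big\|X_{[k]}-[\,I_k\;\;0\,]\big\|^2,\qquad\varepsilon=k/4 .$$
Here $L\Delta_f=k/2\le\varepsilon T$. Every gradient has rank at most $k$, so its top $r$ singular values carry a fraction at least $r/k\ge\gamma$ of its squared norm. If $\operatorname{rank}(X)\le k/2$, the Eckart–Young theorem gives $\|\nabla f(X)\|^2\ge k/2>\varepsilon$. $\square$
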